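\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\diff}{\,\mathrm{d}}

\title{A Short Proof of the FTRL--FTPL Correspondence\\ for Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Follow-the-Regularized-Leader (FTRL) and Follow-the-Perturbed-Leader (FTPL) are two ways of turning a reward estimate into a distribution over the arms of a bandit. Li, Kuhn and Ta{\c s}kesen proved that FTRL with a separable, strictly convex and differentiable regularizer can be matched, at every reward estimate, by FTPL with a suitable noise distribution. Their proof passes through an optimization problem over distributions with given marginals. We prove the theorem in three lines, using a noise distribution with at most one atom per arm under which the FTPL potential is locally affine. The regularizer need not be separable or differentiable. The original construction also has two properties that the theorem does not state: its marginals do not depend on the reward estimate, and it is optimal among all distributions with these marginals. A second short argument recovers both by squeezing the FTPL potential between the FTRL potential and its tangent plane. Both proofs are self-contained.
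\end{abstract}

\section{Introduction}

In a multi-armed bandit problem, a learner repeatedly pulls one of $K$ arms and sees only the reward of the arm pulled. Many algorithms keep an estimate $\bs u\in\R^K$ of the cumulative rewards and convert it into a distribution over the arms. Follow-the-Regularized-Leader (FTRL) does so by maximizing a regularized linear function over the simplex. With the Tsallis entropy, it attains the optimal order of regret for both stochastic and adversarial rewards \citep{ZS21}. Follow-the-Perturbed-Leader (FTPL), which goes back to \citet{Han57}, adds noise to $\bs u$ and pulls the arm with the largest entry.

Under mild conditions, each noise distribution gives rise to a regularizer with the same arm-sampling probabilities \citep{HS02}. The converse fails. For $K\ge4$, no fixed noise distribution reproduces the Tsallis entropy \citep[Theorem~8]{KT19} or the quadratic regularizer \citep{JST26}. \citet{LKT24} obtain a converse by letting the noise distribution vary with $\bs u$. Their main theorem (Theorem~3.4) says that every separable, strictly convex and differentiable regularizer can then be matched.

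Their proof goes through an intermediate method, the distributionally optimistic perturbation algorithm (DOPA), which optimizes over all noise distributions with given marginals. It first identifies FTRL with DOPA by a theorem of \citet{NST09}. It then builds a mixture of products of truncated marginals, uses first-order optimality conditions to compute the probability that each arm leads, rules out ties, and differentiates under the expectation.

\paragraph{Contributions.}
We give a proof that needs none of these steps. Draw an arm $a$ from the FTRL distribution and use the noise $\bs e_a-\bs u$. Arm $a$ then leads by a margin of one, so the FTPL potential is affine near $\bs u$ and its gradient can be read off. This proves the theorem as stated, and under weaker assumptions (Theorem~\ref{thm:main}). We then show that the extra information in the original proof can also be obtained quickly. Two inequalities and a squeeze yield the fixed marginals, the optimality of the noise distribution, and the equivalence of FTRL, DOPA and FTPL (Theorem~\ref{thm:marginal}). The formula of \citet{NST09} comes out of this argument and is not assumed. Neither of our two theorems is used in the proof of the other.

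\paragraph{Related work.}
The closest antecedent of Section~\ref{sec:atoms} is due to \citet{FLW15}. In the proof of their Theorem~1, they represent a regularized potential as a supremum of perturbed ones by means of $K$-point distributions, whose $k$-th atom equals $-\infty$ outside coordinate $k$. The idea of one atom per arm, weighted by the gradient, is thus theirs. These distributions do not live on $\R^K$, and their Theorem~3 gives a representation with integrable noise for bounded regularizers. A supremum representation requires the perturbed potential to stay below the regularized one everywhere. Our observation is that matching a gradient is a local matter, so a unit margin at $\bs u$ is enough and no global estimate is needed.

The ingredients of Section~\ref{sec:marginals} are classical. Sharp bounds on an expected maximum with given marginals are due to \citet{LR76} and \citet{MN79}, and their form as a maximum over the simplex is that of \citet{NST09}. Making the upper tails disjoint is the maximal dependence of \citet{LR76}, and shifting one uniform variable modulo one is a standard way to arrange it. Obtaining a derivative from functions that touch is familiar from envelope theorems \citep{BS79}. Our simplification is to apply the two bounds at all reward estimates while the coupling stays fixed. This makes it unnecessary to compute the probability that an arm leads.

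\paragraph{Notation.}
We write $[K]=\{1,\dots,K\}$, and $\Delta^K$ is the probability simplex in $\R^K$, with vertices $\bs e_1,\dots,\bs e_K$. The Borel probability distributions on $\R^K$ form the set $\mathcal P(\R^K)$, and $\delta_{\bs x}$ is the unit mass at $\bs x$. The indicator of an event $A$ is $\mathbf 1_A$, and $x^+=\max\{x,0\}$.

\section{Regularized and Perturbed Leaders}
\label{sec:setup}

Both methods are gradient-based prediction algorithms \citep{ALT15}. Given a reward estimate $\bs u$, they draw an arm from the gradient at $\bs u$ of a convex potential function.

\paragraph{Follow-the-regularized-leader (FTRL).}
A regularization function $\psi$ defines the potential
\begin{equation}\label{eq:ftrl}
    \Phi^R(\bs u;\psi)=\max_{\bs p\in\Delta^K}\ \bs p^\top\bs u-\psi(\bs p).
\end{equation}
Its gradient is given by a standard case of Danskin's theorem, which we prove for completeness.

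\begin{lemma}[FTRL gradient]\label{lem:gradient}
If $\psi$ is continuous and strictly convex on $\Delta^K$, then \eqref{eq:ftrl} has a unique maximizer $\bs p(\bs u)$, and $\Phi^R(\cdot\,;\psi)$ is differentiable with $\nabla_{\bs u}\Phi^R(\bs u;\psi)=\bs p(\bs u)$.
\end{lemma}

\begin{proof}
A maximizer exists by compactness and is unique by strict convexity. As $\bs v\to\bs u$, every cluster point of $\bs p(\bs v)$ is a maximizer at $\bs u$, and so $\bs p(\bs v)\to\bs p(\bs u)$. Inserting each of the two maximizers into the other problem gives
\[
    \bs p(\bs u)^\top(\bs v-\bs u)\le\Phi^R(\bs v;\psi)-\Phi^R(\bs u;\psi)\le\bs p(\bs v)^\top(\bs v-\bs u),
\]
and the outer terms differ by $o(\|\bs v-\bs u\|)$.
\end{proof}

\paragraph{Follow-the-perturbed-leader (FTPL).}
A noise distribution $\QQ\in\mathcal P(\R^K)$ with finite mean defines the potential
\[
    \Phi^P(\bs u;\QQ)=\EE_{\bs z\sim\QQ}\Big[\max_{\bs p\in\Delta^K}\bs p^\top(\bs u+\bs z)\Big]
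    =\EE_{\bs z\sim\QQ}\Big[\max_{k\in[K]}(u_k+z_k)\Big].
\]
As in \citep{LKT24}, the gradient $\nabla_{\bs u}\Phi^P(\bs u;\QQ)$ is taken with $\QQ$ held fixed. The result to be proved is the following.

\medskip
\noindent\fbox{\parbox{0.97\textwidth}{%
\textbf{Theorem 3.4 of \citet{LKT24}:}
\textit{Let $\psi(\bs p)=\sum_{k=1}^K\psi_k(p_k)$, with each $\psi_k:[0,1]\to\R$ strictly convex and differentiable. For each $\bs u\in\R^K$, some $\QQ\in\mathcal P(\R^K)$ satisfies $\nabla_{\bs u}\Phi^R(\bs u;\psi)=\nabla_{\bs u}\Phi^P(\bs u;\QQ)$.}}}
\medskip

The distribution $\QQ$ may depend on $\bs u$, as \citet{LKT24} point out. By the negative results recalled in the introduction, this dependence cannot be removed.

\section{Finitely Supported Perturbations}
\label{sec:atoms}

Every regularizer in the boxed statement is continuous and strictly convex on $\Delta^K$. The statement is therefore a special case of our main theorem.

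\begin{theorem}[FTRL vs.\ FTPL]\label{thm:main}
Let $\psi$ be continuous and strictly convex on $\Delta^K$. Fix $\bs u\in\R^K$, and let $\bs p=\nabla_{\bs u}\Phi^R(\bs u;\psi)$. Then $\QQ=\sum_{k=1}^K p_k\,\delta_{\bs e_k-\bs u}$ belongs to $\mathcal P(\R^K)$ and satisfies $\nabla_{\bs u}\Phi^P(\bs u;\QQ)=\bs p$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:gradient} we have $\bs p\in\Delta^K$, so $\QQ$ is a probability distribution. If $\|\bs h\|_\infty<1/2$, then the largest entry of $\bs h+\bs e_k$ is the $k$-th one. Hence
\[
    \Phi^P(\bs u+\bs h;\QQ)=\sum_{k=1}^K p_k\max_{\ell\in[K]}(\bs h+\bs e_k)_\ell
    =\sum_{k=1}^K p_k(1+h_k)=1+\bs p^\top\bs h,
\]
which has gradient $\bs p$ at $\bs h=\bs 0$.
\end{proof}

This completes the proof of the boxed statement. Two extensions come at no extra cost.

\begin{remark}[General convex regularizers]
The open problem in Section~2 of \citep{LKT24} asks for the same conclusion for any convex $\psi:\R^K\to\R$. Such a function is continuous, so \eqref{eq:ftrl} has a maximizer, and every maximizer is a subgradient of $\Phi^R(\cdot\,;\psi)$ at $\bs u$. Thus $\nabla_{\bs u}\Phi^R(\bs u;\psi)$ lies in $\Delta^K$ whenever it exists, and the proof above applies unchanged.
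\end{remark}

\begin{remark}[Noise with a density]
Add to $\bs z\sim\QQ$ an independent vector that is uniform on $[-1/4,1/4]^K$. The sum has a density. For $\|\bs h\|_\infty<1/4$ the leader is unaffected, and the potential at $\bs u+\bs h$ is still $1+\bs p^\top\bs h$.
\end{remark}

\section{Perturbations with Prescribed Marginals}
\label{sec:marginals}

We now recover the further properties of the construction in \citep{LKT24}. Throughout this section, $\psi(\bs p)=\sum_{k=1}^K\psi_k(p_k)$, where each $\psi_k$ is continuous and strictly convex on $[0,1]$. We normalize $\psi_k(0)=0$, which changes $\Phi^R$ only by a constant. Let $g_k=-\psi_k'$, where $\psi_k'$ is the right derivative on $(0,1)$. Then $g_k$ is decreasing and integrable, and
\begin{equation}\label{eq:primitive}
    \int_0^s g_k(t)\diff t=-\psi_k(s)\quad\forall s\in[0,1].
\end{equation}
Indeed, a convex function is a primitive of its right derivative on $(0,1)$. The endpoints follow from continuity and monotone convergence, because $g_k$ has constant sign near each of them.

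\begin{definition}[Marginal ambiguity set of $\psi$]
Let $U$ be uniform on $[0,1)$. The set $\mathcal B$ consists of all $\QQ\in\mathcal P(\R^K)$ under which $z_k$ has the law of $g_k(U)$ for every $k\in[K]$. The DOPA potential is $\Phi(\bs u;\mathcal B)=\sup_{\QQ\in\mathcal B}\Phi^P(\bs u;\QQ)$.
\end{definition}

The $k$-th marginal has quantile function $t\mapsto-\psi_k'(1-t)$. Hence $\mathcal B$ is the set built in the proof of \citep[Proposition~3.2]{LKT24}, and it does not depend on $\bs u$. We first bound all potentials generated by $\mathcal B$ from above.

\begin{proposition}[Upper bound]\label{prop:upper}
We have $\Phi^P(\bs v;\QQ)\le\Phi^R(\bs v;\psi)$ for all $\QQ\in\mathcal B$ and $\bs v\in\R^K$.
\end{proposition}

\begin{proof}
Let $a$ be the first index that maximizes $v_k+z_k$, and set $q_k=\QQ(a=k)$. If $0<q_k<1$, put $c=g_k(q_k)$. As $g_k$ is decreasing,
\[
    \EE\big[z_k\mathbf 1_{\{a=k\}}\big]\le cq_k+\EE\big[(z_k-c)^+\big]
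    =cq_k+\int_0^{q_k}(g_k(t)-c)\diff t=-\psi_k(q_k).
\]
If $q_k\in\{0,1\}$, then the first and last terms are equal by \eqref{eq:primitive}. Summing over $k$ yields
\begin{equation}\label{eq:upper}
    \Phi^P(\bs v;\QQ)=\EE[v_a+z_a]\le\bs q^\top\bs v-\psi(\bs q)\le\Phi^R(\bs v;\psi),
\end{equation}
as required.
\end{proof}

Next, for each $\bs p\in\Delta^K$ we couple the marginals by shifting one uniform variable. Set
\begin{equation}\label{eq:coupling}
    s_k=p_1+\dots+p_{k-1},\qquad U_k=(U-s_k)\bmod 1,\qquad z_k=g_k(U_k),
\end{equation}
and let $\QQ_{\bs p}$ be the law of $\bs z$. This is well defined because $U_k\in(0,1)$ almost surely.

\begin{proposition}[Lower bound]\label{prop:lower}
We have $\QQ_{\bs p}\in\mathcal B$ and $\Phi^P(\bs v;\QQ_{\bs p})\ge\bs p^\top\bs v-\psi(\bs p)$ for all $\bs p\in\Delta^K$ and $\bs v\in\R^K$.
\end{proposition}

\begin{proof}
Each $U_k$ is uniform, so $\QQ_{\bs p}\in\mathcal B$. The events $\{U_k<p_k\}=\{s_k\le U<s_k+p_k\}$ partition the sample space. On the $k$-th event, bound the maximum from below by its $k$-th term. By \eqref{eq:primitive},
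\[
    \Phi^P(\bs v;\QQ_{\bs p})\ge\sum_{k=1}^K\EE\big[(v_k+g_k(U_k))\mathbf 1_{\{U_k<p_k\}}\big]
    =\sum_{k=1}^K\int_0^{p_k}(v_k+g_k(t))\diff t=\bs p^\top\bs v-\psi(\bs p).\qedhere
\]
\end{proof}

When $\bs p=\bs p(\bs u)$, the lower bound is the tangent plane of the upper bound at $\bs u$. This identifies all three algorithms at once.

\begin{theorem}[FTRL vs.\ DOPA vs.\ FTPL]\label{thm:marginal}
Fix $\bs u\in\R^K$, and let $\bs p=\bs p(\bs u)$. Then $\QQ_{\bs p}$ maximizes $\Phi^P(\bs u;\cdot)$ over $\mathcal B$, we have $\Phi(\bs u;\mathcal B)=\Phi^R(\bs u;\psi)$, and
\[
    \nabla_{\bs u}\Phi^P(\bs u;\QQ_{\bs p})=\nabla_{\bs u}\Phi(\bs u;\mathcal B)=\nabla_{\bs u}\Phi^R(\bs u;\psi)=\bs p.
\]
\end{theorem}

\begin{proof}
Propositions~\ref{prop:upper} and~\ref{prop:lower} give
\[
    \bs p^\top\bs v-\psi(\bs p)\le\Phi^P(\bs v;\QQ_{\bs p})\le\Phi(\bs v;\mathcal B)\le\Phi^R(\bs v;\psi)\quad\forall\bs v\in\R^K.
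\]
By Lemma~\ref{lem:gradient}, both outer functions equal $\Phi^R(\bs u;\psi)+\bs p^\top(\bs v-\bs u)+o(\|\bs v-\bs u\|)$, with no error at $\bs v=\bs u$. The same therefore holds for the two functions between them.
\end{proof}

The argument uses no stationarity equations, so maximizers on the boundary of the simplex need no separate treatment. Ties need none either. Indeed, \eqref{eq:upper} holds for any measurable rule for choosing the leader $a$. At $\bs v=\bs u$ and $\QQ=\QQ_{\bs p(\bs u)}$ it is an equality, so the law $\bs q$ of the leader is the unique maximizer $\bs p(\bs u)$.

\begin{remark}[The intermediate results of Li et al.]
Theorem~\ref{thm:marginal} contains the equivalence of FTRL and DOPA in \citep[Proposition~3.2]{LKT24}. Conversely, let $F_1,\dots,F_K$ be continuous distribution functions with finite means. Their quantile functions are strictly increasing, so the theorem applies to $\psi_k(s)=-\int_{1-s}^1F_k^{-1}(t)\diff t$. For these marginals it gives the formula of \citet{NST09} and the equivalence of DOPA and FTPL \citep[Lemma~3.1 and Proposition~3.3]{LKT24}.

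The proof also covers their particular noise distribution. Proposition~\ref{prop:lower} uses only that the $U_k$ are uniform and that the events $\{U_k<p_k\}$ form a partition. This remains true if we draw $a\sim\bs p$ and then, independently given $a$, draw $U_a$ uniformly from $(0,p_a)$ and each other $U_k$ uniformly from $(p_k,1)$. The resulting law of $\bs z$ is their mixture of products of truncated marginals.
\end{remark}

\begin{remark}[Tsallis entropy]
For $\psi_k(s)=2\eta(s-\sqrt s)$ with $\eta>0$, formula \eqref{eq:coupling} reads $z_k=\eta(U_k^{-1/2}-2)$. Thus FTRL with the $1/2$-Tsallis entropy follows the leader under shifted Pareto noise generated from a single uniform variable. The reward estimate enters the noise only through the shifts $s_k$.
\end{remark}

\section{Concluding Remarks and Limitations}

The identity between the FTRL and FTPL gradients at a given reward estimate holds because every point of the simplex is the slope of a locally affine FTPL potential. Separability is used only for the finer statement that the noise can be chosen optimally from a fixed marginal ambiguity set, and that statement follows from one upper and one lower bound.

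Like the construction of \citet{LKT24}, both of ours take $\bs p(\bs u)$ as an input. They shorten the proof of the correspondence but give no faster way to compute the arm-sampling distribution. The regret bounds and the bisection method in \citep{LKT24} are separate results, which we have not revisited.

\end{document}
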